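\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\HH}{\mathrm H}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Optimal Cost and Null Controllability of Backward Stochastic Heat Equation with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper concerns a backward stochastic heat equation on the $d$-dimensional flat torus with bounded, deterministic, time-independent coefficients. The control acts on an open set and observes one of the two driving Brownian motions. We study the linear quadratic optimal cost, maximized over terminal states of unit norm, as the weight $\kappa$ of the initial state tends to infinity. This cost stays bounded exactly when the equation is null controllable. Its behavior is governed by the complex singularities of the coefficient $C_2$ attached to the unobserved noise. Let $F$ be a nonempty closed set, and suppose that the other coefficients extend holomorphically to $\cE(F)=\{x+iy:|y|<\dist(x,F)\}$. Then null controllability from every neighborhood of $F$ forces $C_2$ to extend to $\cE(F)$. The converse holds when the components of the complement of $F$ are balls, hence always when $d=1$. In any geometry, the growth exponent of the cost is below one for every neighborhood of $F$ if and only if $C_2$ is real analytic outside $F$. For $d=1$, the supremum of these exponents is computed exactly by a harmonic measure. Finally, when the other coefficients are merely bounded and the control set is not dense, a generic smooth $C_2$ gives the worst exponent, one.

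\vspace{2mm}
\noindent{\bf Keywords:}\quad Backward stochastic heat equation; partial information; linear quadratic control; null controllability; holomorphic extension; harmonic measure.

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 93B05, 60H15

\section{Introduction}

In a controlled backward stochastic differential equation (BSDE), the terminal state is prescribed and the control determines the initial state. After the work of Pardoux and Peng \cite{PP}, two questions became central: which initial states can be attained (Peng \cite{Peng}), and at what quadratic cost (Lim and Zhou \cite{LZ}). For a controller who sees only part of the noise, Huang et al.\ \cite{HWX} proved a maximum principle. Wang et al.\ \cite{WWY} solved the finite-dimensional linear quadratic (LQ) problem with an observed Brownian motion $W_1$ and an unobserved one $W_2$, and Li et al.\ \cite{LYY} treated indefinite weights.

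Our starting point is an asymmetry in the solution of \cite{WWY}. The optimal cost there depends on the weight $G$ of the initial state through the term
\begin{equation}\label{source}
\tfrac12\big\langle(I+G\Upsilon_0)^{-1}G\varphi_0,\varphi_0\big\rangle,
\end{equation}
where $\Upsilon$ solves a Riccati equation and $\varphi$ solves a BSDE with filtering. The coefficient $C_2$ of the unobserved martingale integrand enters the equation for $\varphi$, but not the one for $\Upsilon$. With $G=\kappa I$, the term \eqref{source} stays bounded as $\kappa\to\infty$ precisely when $\varphi_0$ is in the range of $\Upsilon_0^{1/2}$. In finite dimension this is automatic once $\Upsilon_0$ is injective. For a distributed system the range may be only dense, and the unobserved noise may push $\varphi_0$ out of it.

We investigate this effect for the backward stochastic heat equation. With complete information, this equation (posed with Dirichlet conditions) is null controllable from every open set, and no analyticity is needed. See Barbu et al.\ \cite{BRT}, Tang and Zhang \cite{TZ} and Liu \cite{Liu}, and Fadili \cite{Fad} for systems. Analyticity of a noise coefficient appears in L\"u and Wang \cite{LW} as a sufficient condition in a different problem, with no restriction on information. Controls that ignore a random parameter are studied in L\"u and Zuazua \cite{LuZu}, where the aim is to steer the averaged state. We know of no earlier criterion for null controllability of the backward equation when one of the noises is unobserved.

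Let $A$, $C_1$, $C_2$ be the coefficients of $Y$, $Z_1$, $Z_2$ in the generator. They are bounded functions of the space variable on the $d$-dimensional torus. Let $\gamma(\omega)\in[0,1]$ be the growth exponent in $\kappa$ of the optimal cost for the control set $\omega$, defined in \eqref{gamma}. Fix a nonempty closed set $F$ and put $\cE(F)=\{x+iy:|y|<\dist(x,F)\}$. Our results are the following.

(i) Suppose that $A$ and $C_1$ extend holomorphically to $\cE(F)$. Null controllability from every neighborhood of $F$ forces $C_2$ to extend to $\cE(F)$. This condition is also sufficient if the components of the complement of $F$ are balls, which is no restriction when $d=1$ (Theorem \ref{thmnull}). Partial information thus imposes a geometric condition on the control set of a parabolic equation, and no length of time removes it.

(ii) Suppose that $A$ and $C_1$ are real analytic outside $F$. In every dimension and geometry, $\gamma(\omega)<1$ for all neighborhoods $\omega$ of $F$ if and only if $C_2$ is real analytic outside $F$ (Theorem \ref{thmpower}).

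(iii) For arbitrary bounded $A$ and $C_1$ and any non-dense $\omega$, a generic smooth $C_2$ gives $\gamma(\omega)=1$. In particular, null controllability fails (Theorem \ref{thmgeneric}).

(iv) For $d=1$ and $A,C_1$ as in (i), the supremum of $\gamma(\omega)$ over the neighborhoods of $F$ is an explicit harmonic measure, taken at the first complex singularity of $C_2$ (Theorem \ref{thmexact}).

The set $\cE(F)$ comes from the theory of reachable states of the deterministic heat equation. We refer to \cite{MRR,DE,HO} for an interval, and to Strohmaier and Waters \cite{SW} and Ervedoza and Tendani-Soler \cite{ET} for higher dimensions. We borrow two ideas from that theory: letting the heat semigroup act on functions holomorphic in a flattened copy of $\cE(F)$ \cite{ET}, and Wick rotation on a ball \cite{SW}. In those works holomorphy describes the target. Here it becomes a necessary condition on a coefficient. The link is the Wiener chaos expansion of the initial state, which we estimate to all orders on moving complex contours and from which we recover $C_2$.

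Section 2 sets up the problem and the chaos expansion. Section 3 contains the complex estimates. Results (i)--(iii) are proved in Section 4. Section 5 proves (iv) and works out two examples, and Section 6 records what remains open.

\section{Preliminaries}

Fix $T>0$ and a two-dimensional Brownian motion $(W_1,W_2)$ with augmented natural filtration $\{\mathcal F_t\}$. Let $\{\mathcal F_t^{W_1}\}$ be the augmented filtration of $W_1$. Put $\T=\mathbb R^d/\mathbb Z^d$, and identify functions on $\T$ with periodic functions. We write $L^2$ and $\HH^k$ for the Lebesgue and Sobolev spaces on $\T$, $\|\cdot\|$ for the norm of $L^2$, and $\langle f,g\rangle=\int_\T fg$. For $L^2$-valued random variables and processes, let $|\zeta|_2^2=\E\|\zeta\|^2$ and $|v|_2^2=\E\int_0^T\|v_t\|^2dt$. The letter $K$ denotes constants that may change from line to line.

Let $\omega\subset\T$ be open and nonempty. The state equation is
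\begin{equation}\label{state}
\left\{\begin{aligned}
dY&=\big(-\Delta Y+AY+\one_\omega v+C_1Z_1+C_2Z_2\big)dt+Z_1dW_1+Z_2dW_2,\\
Y_T&=\zeta,
\end{aligned}\right.
\end{equation}
where $\zeta$ is $\mathcal F_T$-measurable with $|\zeta|_2<\infty$. The set $\mathcal V_{ad}$ of admissible controls consists of the $\{\mathcal F_t^{W_1}\}$-progressively measurable $L^2$-valued processes with $|v|_2<\infty$.

\medskip\noindent
\textbf{Assumption $A1$:} $A,C_1,C_2\in L^\infty(\T;\mathbb R)$.

\medskip\noindent
By Hu and Peng \cite{HP}, equation \eqref{state} has a unique mild solution, and
\begin{equation}\label{apriori}
\sup_t|Y_t|_2+|Z_1|_2+|Z_2|_2\le K(|\zeta|_2+|v|_2).
\end{equation}
For $\kappa\ge1$ we take the cost functional of \cite{WWY} with $G=\kappa I$:
\[
J_\kappa(\zeta;v)=\frac12\E\Big[\kappa\|Y_0\|^2+\int_0^T\big(\langle HY,Y\rangle+\langle Rv,v\rangle+\langle N_1Z_1,Z_1\rangle+\langle N_2Z_2,Z_2\rangle\big)dt\Big].
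\]
\textbf{Assumption $A2$:} $H,N_1,N_2,R$ are bounded nonnegative self-adjoint operators on $L^2$, and $R$ has a bounded inverse.

\medskip\noindent
Assumptions $A1$ and $A2$ are in force throughout. Define
\begin{equation}\label{gamma}
V_\omega(\kappa)=\sup_{|\zeta|_2\le1}\ \inf_{v\in\mathcal V_{ad}}J_\kappa(\zeta;v),\qquad
\gamma(\omega)=\limsup_{\kappa\to\infty}\frac{\log(1+V_\omega(\kappa))}{\log\kappa}.
\end{equation}
The choice $v=0$ shows that $\gamma(\omega)\le1$. We call \eqref{state} \emph{null controllable from $\omega$} if for every $\zeta$ some $v\in\mathcal V_{ad}$ gives $Y_0=0$.

\medskip\noindent
\textbf{Problem.} Decide whether \eqref{state} is null controllable from $\omega$, and find $\gamma(\omega)$.

\medskip
By linearity, $Y_0=\Phi\zeta-\Psi_\omega v$ for two bounded operators $\Phi$ and $\Psi_\omega$ with values in $L^2$.

\begin{lemma}\label{lemcost}
\emph{(a)} Equation \eqref{state} is null controllable from $\omega$ if and only if $V_\omega$ is bounded.

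\emph{(b)} Let $p,q>0$. Suppose that for all $|\zeta|_2\le1$ and $n\ge1$ there is $v_n\in\mathcal V_{ad}$ with
\begin{equation}\label{approx}
\|\Phi\zeta-\Psi_\omega v_n\|\le Ke^{-pn},\qquad |v_n|_2\le Ke^{qn},
\end{equation}
where $K$ is independent of $\zeta$ and $n$. Then $\gamma(\omega)\le q/(p+q)$.

\emph{(c)} If $0<b<1-\gamma(\omega)$, then such controls exist with $p=b$ and $q=1-b$.
\end{lemma}

\begin{proof}
By \eqref{apriori} and $A2$, the ratio of $1+V_\omega(\kappa)$ to
\begin{equation}\label{reduced}
1+\sup_{|\zeta|_2\le1}\inf_v\big\{\kappa\|\Phi\zeta-\Psi_\omega v\|^2+|v|_2^2\big\}
\end{equation}
lies between two positive constants. If \eqref{reduced} is bounded, a weak limit point of the minimizers as $\kappa\to\infty$ is a null control. Conversely, if the range of $\Phi$ lies in that of $\Psi_\omega$, the closed graph theorem gives null controls with $|v|_2\le K|\zeta|_2$. This proves (a). For (b), take $n=\lceil\log\kappa/(2p+2q)\rceil$. For (c), take the minimizer in \eqref{reduced} with $\kappa=e^{2n}$.
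\end{proof}

Formula \eqref{reduced} also shows that $\gamma(\omega)$ does not increase when $\omega$ is enlarged. Multiplying $(Y,Z_1,Z_2,v)$ by $e^{kt}$ replaces $A$ by $A+k$ and changes neither null controllability nor $\gamma(\omega)$. We therefore assume $A\ge0$, and put
\[
\Lambda=-\Delta+A\ge0,\qquad S_t=e^{-t\Lambda}.
\]
Complex-valued functions will occur in the proofs. Real controls are recovered by taking real parts.

Let $\Sigma_n(t)=\{0<t_1<\dots<t_n<t\}$. A square integrable $\mathcal F_t$-measurable $\xi$ with values in $L^2$ is an orthogonal sum of iterated It\^o integrals with kernels $\xi_j:\Sigma_n(t)\to L^2$, where $j\in\{1,2\}^n$ and $n\ge0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\sum_{j\in\{1,2\}^n}\int_{\Sigma_n(t)}\|\xi_j\|\le\Big(\frac{(2T)^n}{n!}\Big)^{1/2}|\xi|_2.
\end{equation}
Hence the following series, whose first term is $S_t\E\xi$, converges in $L^2$:
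\begin{equation}\label{series}
\Phi_t\xi=\sum_{n\ge0}(-1)^n\sum_{j\in\{1,2\}^n}\int_{\Sigma_n(t)}S_{t_1}C_{j_1}S_{t_2-t_1}\cdots C_{j_n}S_{t-t_n}\,\xi_j\;dt_1\cdots dt_n .
\end{equation}

\begin{lemma}\label{lemchaos}
\emph{(a)} We have $\Phi=\Phi_T$ and $\Psi_\omega v=\int_0^T\Phi_t(\one_\omega v_t)dt$. The operator $\Psi_\omega$ does not depend on $C_2$, and $\Psi_\omega^*g=\one_\omega\widehat X$, where
\begin{equation}\label{filter}
d\widehat X=-\Lambda\widehat X\,dt-C_1\widehat X\,dW_1,\qquad\widehat X_0=g.
\end{equation}

\emph{(b)} We have $\|\Phi_T\zeta\|_{\HH^1}\le K|\zeta|_2$. This also holds for complex $C_2$ in \eqref{series}, uniformly on bounded subsets of $L^\infty$.

\emph{(c)} Let $\Lambda\phi=\mu\phi$ and $\zeta_\phi=\phi\int_0^Te^{\mu(T-s)}dW_{2s}$. Then
\begin{equation}\label{test}
\Phi\zeta_\phi=-\int_0^TS_t(C_2\phi)\,dt,\qquad C_2\phi=S_T(C_2\phi)-\Lambda\Phi\zeta_\phi .
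\end{equation}
\end{lemma}

\begin{proof}
Let $dX=-\Lambda Xdt-C_1XdW_1-C_2XdW_2$ with $X_0=g\in L^2$. It\^o's formula gives
\[
\langle Y_0,g\rangle=\E\langle\zeta,X_T\rangle-\E\int_0^T\langle\one_\omega v_t,X_t\rangle dt.
\]
Iterating the mild equation, we find that the kernels of $X_t$ are $(-1)^nS_{t-t_n}C_{j_n}\cdots C_{j_1}S_{t_1}g$. Hence $\E\langle\xi,X_t\rangle=\langle\Phi_t\xi,g\rangle$. The kernels of $v_t$ vanish unless $j=(1,\dots,1)$, and the corresponding part of $X_t$ is $\widehat X_t$. This proves (a).

Integrate in $t_1$ last in \eqref{series}. This gives $\Phi_T\zeta=S_T\E\zeta+\int_0^TS_th_tdt$, and $\int_0^T\|h_t\|^2dt\le K|\zeta|_2^2$ by the Cauchy--Schwarz inequality in $t_2,\dots,t_n$. By the spectral theorem, $\|\Lambda^{1/2}\int_0^TS_th_tdt\|^2\le\frac12\int_0^T\|h_t\|^2dt$. This proves (b).

The only nonzero kernel of $\zeta_\phi$ is $e^{\mu(T-t_1)}\phi$, with $j=(2)$. This gives the first identity in \eqref{test}. Applying $\Lambda$ gives the second.
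\end{proof}

Let $\cR_\omega$ be the space of all $\Psi_\omega v=\int_0^TS_t\one_\omega v_tdt$ with $v$ deterministic. It is a Hilbert space when normed by the least $|v|_2$. We use the null controllability of the deterministic heat equation with a bounded potential in the form
\begin{equation}\label{LR}
\|S_tg\|_{\cR_\omega}\le Ke^{K/t}\|g\|,\qquad g\in L^2,\quad 0<t\le T.
\end{equation}
On the torus, this known estimate follows from the spectral inequality of \cite{NTTV} by the Lebeau--Robbiano method \cite{Mil}.

Suppose that $y\in C([0,T];L^2)$ solves $\partial_ty-\Lambda y=v$, with $v$ square integrable and zero outside $\omega$. Then $y_0=S_Ty_T-\int_0^TS_tv_tdt$, so
\begin{equation}\label{traj}
\|y_0\|_{\cR_\omega}\le K\|y_T\|+|v|_2.
\end{equation}
Let $\chi\in C_c^\infty(\omega)$. The choice $y_t=(1-t/T)\chi e^{t\Delta}g$ yields
\begin{equation}\label{local}
\|\chi g\|_{\cR_\omega}\le K\|g\|_{\HH^1},\qquad g\in\HH^1.
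\end{equation}

\begin{remark}
Approximating $\Phi\zeta$ by $S_t\Phi\zeta$ and using Lemma \ref{lemchaos}(b) and \eqref{LR}, we get $V_\omega(\kappa)=O(\kappa/\log\kappa)$. So the initial state can always be made arbitrarily small. The question is the price of doing so.
\end{remark}

\section{Holomorphic extension of the initial state}

Let $D\subset\mathbb C^d/\mathbb Z^d$ be an open set, each component of which meets $\T$. We say that a function $f$ on $\T$ \emph{extends to $D$} if some holomorphic function on $D$ agrees with $f$ almost everywhere on $D\cap\T$. The extension is unique, and we denote it by $f$ again.

Fix a $1$-Lipschitz function $\rho:\T\to[0,\infty)$ and $0<\theta<1$. For $\eta\in\mathbb R^d$ put
\[
w_\eta(x)=x+i\rho(x)\eta,\qquad \cE=\{x+iy:|y|<\theta\rho(x)\}.
\]
Let $\cB$ be the space of those $f\in L^2$ that extend to $\cE$ and satisfy
\[
\|f\|_\cB=\sup_{|\eta|<\theta}\|f\circ w_\eta\|<\infty .
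\]
No regularity is required on $\{\rho=0\}$, where $w_\eta(x)=x$. Let $\cM$ be the space of bounded functions on $\T$ with a bounded extension to $\cE$, normed by the larger of the two bounds. Multiplication by $c\in\cM$ increases each $\|f\circ w_\eta\|$ at most by the factor $\|c\|_\cM$.

The substitution $y=\rho(x)\eta$ gives $\int_\cE|f|^2\le K\|f\|_\cB^2$. So $\|f\|_\cB$ controls $f$ and its derivatives on compact subsets of $\cE$. By Montel's theorem and Fatou's lemma, a sequence that is bounded in $\cB$ and converges in $L^2$ converges locally uniformly in $\cE$, and its limit obeys the same bound. In particular, $L^2$-valued integrals and series can be estimated in $\cB$ by Minkowski's inequality.

The next lemma is a contour deformation in the spirit of \cite{SW,ET}. Its feature is that the contour may move, at a price that adds up correctly under composition.

\begin{lemma}\label{lemcontour}
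Let $A\in\cM$, possibly complex, and $S_t=e^{t(\Delta-A)}$. For $0<t\le T$, the operator $S_t$ maps $L^2$ into $\cB$, and
\begin{equation}\label{move}
\|(S_tf)\circ w_\eta\|\le Ke^{K|\eta-\eta'|^2/t}\,\|f\circ w_{\eta'}\|,\qquad|\eta|,|\eta'|<\theta,
\end{equation}
whenever $f\in\cB$, or $f\in L^2$ and $\eta'=0$.
\end{lemma}

\begin{proof}
First let $A=0$, and put $P_t(z)=(4\pi t)^{-d/2}\exp(-\sum_kz_k^2/4t)$. The function
\[
e^{t\Delta}f(z)=\int_{\mathbb R^d}P_t(z-u)f(u)\,du
\]
is entire. We claim that for $f\in\cB$,
\begin{equation}\label{shift}
e^{t\Delta}f(z)=\int_{\mathbb R^d}P_t\big(z-w_{\eta'}(u)\big)f\big(w_{\eta'}(u)\big)\big(1+i\eta'\cdot\nabla\rho(u)\big)du.
\end{equation}
Fix $z$ and put $g(w)=P_t(z-w)f(w)$. Since $g$ is holomorphic, for $0\le s\le1$ we have
\[
\partial_s\big[(g\circ w_{s\eta'})(1+is\eta'\cdot\nabla\rho)\big]=\operatorname{div}_u\big[i\rho\,\eta'\,(g\circ w_{s\eta'})\big]
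\quad\text{a.e.\ on }\{\rho>0\}.
\]
Multiply by $\chi_\varepsilon=\min\{1,(\rho/\varepsilon-1)^+\}$ and integrate in $(u,s)$. On the support of $\chi_\varepsilon$ the vector field is Lipschitz with Gaussian decay, so we may integrate by parts. As $\rho|\nabla\chi_\varepsilon|\le2$, the right side is at most
\[
2\int_0^1\int_{\{0<\rho\le2\varepsilon\}}|g\circ w_{s\eta'}|\,du\,ds
\]
in absolute value. This tends to zero with $\varepsilon$, because $f\in\cB$ makes the integrand integrable on $\mathbb R^d\times[0,1]$. On $\{\rho=0\}$ we have $w_{\eta'}(u)=u$ and $\nabla\rho=0$ a.e. This proves \eqref{shift}. For $\eta'=0$, the formula holds trivially for all $f\in L^2$.

Take $z=w_\eta(x)$ in \eqref{shift}. By convexity,
\[
|\rho(x)\eta-\rho(u)\eta'|^2\le\big(\theta|x-u|+\|\rho\|_\infty|\eta-\eta'|\big)^2\le\theta|x-u|^2+\frac{\|\rho\|_\infty^2|\eta-\eta'|^2}{1-\theta}.
\]
Therefore
\[
\big|P_t(w_\eta(x)-w_{\eta'}(u))\big|\le e^{K|\eta-\eta'|^2/t}(4\pi t)^{-d/2}e^{-(1-\theta)|x-u|^2/4t}.
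\]
Young's inequality gives \eqref{move} for $A=0$, with the prefactor $M=2(1-\theta)^{-d/2}$.

In general, $S_t$ is the sum over $n$ of the integrals over $\Sigma_n(t)$ of $(-1)^ne^{s_0\Delta}Ae^{s_1\Delta}\cdots Ae^{s_n\Delta}$, where $s_0,\dots,s_n$ are the gaps between $0,t_1,\dots,t_n,t$. Go from $\eta'$ to $\eta$ along a segment, making the step $(\eta-\eta')s_k/t$ at the factor $e^{s_k\Delta}$. The exponents add up to
\begin{equation}\label{add}
\sum_{k=0}^n\frac{K|\eta-\eta'|^2s_k^2}{t^2s_k}=\frac{K|\eta-\eta'|^2}{t},
\end{equation}
whatever $n$ is. With $\eta'=0$, this shows that the series converges in $\cB$ for $f\in L^2$. Summing the estimates for general $\eta'$ gives \eqref{move} with the prefactor $M\exp(MT\|A\|_\cM)$.
\end{proof}

\begin{lemma}\label{lemranges}
Let $A,C_1\in\cM$.

\emph{(a)} If $\rho=0$ on $\omega$, then $\|\Psi_\omega v\|_\cB\le K|v|_2$ for all $v\in\mathcal V_{ad}$.

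\emph{(b)} If $C_2\in\cM$, then $\|\Phi_T\zeta\|_\cB\le K|\zeta|_2$. This also holds for complex $C_2$, uniformly on bounded subsets of $\cM$.
\end{lemma}

\begin{proof}
(a) The kernels of $\xi=\one_\omega v_t$ vanish on $\{\rho>0\}$, so $\|\xi_j\|_\cB=\|\xi_j\|$. Only $C_1$ occurs in $\Phi_t\xi$. By \eqref{move} with $\eta'=\eta$, the integrand of order $n$ in \eqref{series} has norm at most $K^{n+1}\|\xi_j\|$ in $\cB$. Sum by \eqref{CS} and integrate in $t$.

(b) Apply \eqref{move} to the $n+1$ semigroup factors in \eqref{series}, moving from $0$ to $\eta$ as in \eqref{add}. The integrand has norm at most $K^{n+1}e^{K/T}\|\zeta_j\|$ in $\cB$. Sum by \eqref{CS} again.
\end{proof}

Part (b) has a converse, which transfers holomorphy from the states to the coefficient.

\begin{lemma}\label{lemrecover}
Let $A\in\cM$, and let $D\subset\cE$ be an open set, each component of which meets $\T$. If $\Phi\zeta$ extends to $D$ for every $\zeta$, then $C_2$ extends to $D$.
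\end{lemma}

\begin{proof}
Let $(\phi_k)$ be an orthonormal basis of eigenfunctions of $\Lambda$. By Lemma \ref{lemcontour}, $\phi_k$ and $S_T(C_2\phi_k)$ lie in $\cB$. By \eqref{test}, $C_2\phi_k$ has an extension $g_k$ to $D$. The identity $g_k\phi_l=g_l\phi_k$ holds on $D\cap\T$, hence on $D$. So the quotients $g_k/\phi_k$ define an extension of $C_2$, provided that the $\phi_k$ have no common zero in $D$.

Suppose that $z_0$ is a common zero. The functional $g\mapsto(S_tg)(z_0)$ is continuous on $L^2$ and vanishes on a basis. Hence $(S_t1)(z_0)=0$ for $0<t\le T$. But $S_t1$ is bounded in $\cB$ and tends to $1$ in $L^2$ as $t\to0$. Thus $(S_t1)(z_0)\to1$, a contradiction.
\end{proof}

From now on, $F\subset\T$ is a nonempty closed set. We write
\[
\rho_F=\dist(\cdot,F),\qquad F_r=\{\rho_F\le r\},\qquad\cE(F)=\{x+iy:|y|<\rho_F(x)\}.
\]
For $r>0$, let $\cE_{r,\theta}$, $\cB_{r,\theta}$, $\cM_{r,\theta}$ be the objects above for $\rho=(\rho_F-r)^+=\dist(\cdot,F_r)$. The sets $\cE_{r,\theta}$ are relatively compact in $\cE(F)$ and exhaust it as $r\downarrow0$ and $\theta\uparrow1$. A bounded function that extends to $\cE(F)$ therefore lies in every $\cM_{r,\theta}$. A bounded function that is real analytic on $\T\setminus F$ lies in $\cM_{r,\theta}$ when $\theta$ is small enough, depending on $r$.

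\medskip\noindent
\textbf{Assumption $A3$:} $A$ and $C_1$ extend to $\cE(F)$.

\noindent
\textbf{Assumption $A4$:} Every component of $\T\setminus F$ is the injective image of an open Euclidean ball.

\medskip\noindent
These two assumptions are used only where stated. Constants and trigonometric polynomials satisfy $A3$ for every $F$, and $A4$ always holds when $d=1$.

The next lemma is a version for distributed controls of the reachability theorems of \cite{SW,ET}. We prove it by their Wick rotation.

\begin{lemma}\label{lemwick}
Let $A3$ and $A4$ hold, and let $\omega\supset F$ be open. There are $r>0$ and $\theta<1$ such that
\[
\|f\|_{\cR_\omega}\le K\big(\|f\|_{\cB_{r,\theta}}+\|f\|_{\HH^1}\big),\qquad f\in\cB_{r,\theta}\cap\HH^1.
\]
\end{lemma}

\begin{proof}
The compact set $\T\setminus\omega$ meets finitely many components $B(x_k,\ell_k)$ of $\T\setminus F$. It is covered by the balls $B(x_k,\sigma^3\ell_k)$ for some $\sigma<1$. Choose $r$ and $\theta$ with $\theta(\ell_k-r)>\sigma\ell_k$ for these $k$. Then $D_k=\{|x-x_k|+|y|<\sigma\ell_k\}$ is relatively compact in $\cE_{r,\theta}$.

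Fix $k$ and take $x_k=0$, so that $iD_k=D_k$. Let $\cE'$, $\cB'$, $\cM'$ correspond to $\rho(x)=(\sigma\ell_k-|x|)^+$, with $\sigma$ in place of $\theta$. Put $\tilde f(z)=f(iz)$ and $\tilde A(z)=-A(iz)$ on $D_k$, and let both vanish on the rest of $\T$. Then $\tilde A\in\cM'$ and $\|\tilde f\|_{\cB'}\le K\|f\|_{\cB_{r,\theta}}$.

By Lemma \ref{lemcontour}, $\tilde y_t=e^{t(\Delta-\tilde A)}\tilde f$ is bounded in $\cB'$ by $K\|\tilde f\|_{\cB'}$. Being continuous in $L^2$, it is continuous on $[0,T]$ for locally uniform convergence in $\cE'$. The identity $\tilde y_t=\tilde f+\int_0^t(\Delta-\tilde A)\tilde y_sds$ extends from the real ball to $\cE'$, with $\Delta=\sum_j\partial_{z_j}^2$. Hence $y_t(x)=\tilde y_t(-ix)$ is defined for real $|x|<\sigma^2\ell_k$ and satisfies
\[
\partial_ty=-\Delta y+Ay,\qquad y_0=f.
\]
Take $\psi_k\in C_c^\infty(B(x_k,\sigma^2\ell_k))$ equal to $1$ on $B(x_k,\sigma^3\ell_k)$. The function $(\partial_t-\Lambda)(\psi_ky)=2\nabla\psi_k\cdot\nabla y+y\Delta\psi_k$ vanishes outside $\omega$. By \eqref{traj}, $\|\psi_kf\|_{\cR_\omega}\le K\|f\|_{\cB_{r,\theta}}$. Finally $1-\sum_k\psi_k\in C_c^\infty(\omega)$, so \eqref{local} applies to the remaining part of $f$.
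\end{proof}

\section{Null controllability and growth of the optimal cost}

We shall use the following estimate. If $g$ and $A$ are holomorphic on the polydisc of radius $\delta$ about $x$, then Cauchy's inequality on $n$ nested polydiscs gives
\begin{equation}\label{cauchy}
|\Lambda^ng(x)|\le\big(2dn^2\delta^{-2}+\sup|A|\big)^n\sup|g|,
\end{equation}
where the suprema are over the polydisc.

\begin{theorem}\label{thmnull}
Let $A1$--$A3$ hold.

\emph{(a)} If \eqref{state} is null controllable from every open $\omega\supset F$, then $C_2$ extends to $\cE(F)$.

\emph{(b)} Let $A4$ also hold. If $C_2$ extends to $\cE(F)$, then \eqref{state} is null controllable from every open $\omega\supset F$.

\emph{(c)} If $A$, $C_1$, $C_2$ are entire, then \eqref{state} is null controllable from every nonempty open set.

In \emph{(b)} and \emph{(c)} the control can be chosen deterministic.
\end{theorem}

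\begin{proof}
(a) Fix $r$ and $\theta$, and take $\omega=\{\rho_F<r\}$. Each $\Phi\zeta$ equals some $\Psi_\omega v$, and so lies in $\cB_{r,\theta}$ by Lemma \ref{lemranges}(a). By Lemma \ref{lemrecover}, $C_2$ extends to $\cE_{r,\theta}$. These sets exhaust $\cE(F)$.

(b) Take $r$ and $\theta$ from Lemma \ref{lemwick}. Lemmas \ref{lemchaos}(b) and \ref{lemranges}(b) give $\Phi\zeta\in\cB_{r,\theta}\cap\HH^1\subset\cR_\omega$.

(c) Lemma \ref{lemranges}(b), with $\rho$ an arbitrary constant, shows that $f=\Phi\zeta$ is entire. Fix $\delta>0$. By \eqref{cauchy}, $\|\Lambda^nf\|\le K_\delta(3dn^2\delta^{-2})^n$ for large $n$. Let $(\phi_k)$ be an orthonormal eigenbasis with eigenvalues $\mu_k$. Use $|\langle f,\phi_k\rangle|\le\mu_k^{-n}\|\Lambda^nf\|$ with $n=\lfloor\delta\sqrt{\mu_k/(3de)}\rfloor$. This gives
\[
|\langle f,\phi_k\rangle|\le K_\delta\exp\big(-\delta\sqrt{\mu_k/(3de)}\big).
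\]
For large $k$, estimate \eqref{LR} with $t=\mu_k^{-1/2}$ gives $\|\phi_k\|_{\cR_\omega}\le Ke^{K\sqrt{\mu_k}}$, with $K$ independent of $\delta$. Taking $\delta$ large, we see that the eigenfunction expansion of $f$ converges in $\cR_\omega$.
\end{proof}

\begin{remark}
For a single control set $\omega$, apply (a) with $F=\overline\omega$. Under $A3$ for this $F$, null controllability from $\omega$ requires $C_2$ to be holomorphic wherever $|\operatorname{Im}z|<\dist(\operatorname{Re}z,\omega)$. The condition does not involve $T$. Where it fails, $V_\omega$ is unbounded by Lemma \ref{lemcost}.
\end{remark}

We next determine when control saves a power of $\kappa$. No geometric assumption is needed.

\begin{theorem}\label{thmpower}
Let $A1$--$A2$ hold, and let $A$ and $C_1$ be real analytic on $\T\setminus F$. Then $\gamma(\omega)<1$ for every open $\omega\supset F$ if and only if $C_2$ agrees almost everywhere on $\T\setminus F$ with a real analytic function.
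\end{theorem}

\begin{proof}
\emph{Necessity.} Fix $x_0\notin F$ and $0<r<\rho_F(x_0)$. Choose $\theta$ with $A,C_1\in\cM_{r,\theta}$, and let $\omega=\{\rho_F<r\}$. Take $0<b<1-\gamma(\omega)$ and the controls $v_n$ of Lemma \ref{lemcost}(c). Put $v_0=0$ and $h_n=\Psi_\omega(v_{n+1}-v_n)$. By Lemma \ref{lemranges}(a),
\begin{equation}\label{telescope}
\Phi\zeta=\sum_{n\ge0}h_n,\qquad\|h_n\|\le Ke^{-bn},\qquad\|h_n\|_{\cB_{r,\theta}}\le Ke^{(1-b)n}.
\end{equation}
Choose a real ball $U$ about $x_0$ and $\delta>0$ so that the points $x+\lambda\nu$ stay in a compact subset of $\cE_{r,\theta}$ for $x\in U$, complex $|\lambda|\le\delta$ and real unit vectors $\nu$. The function
\[
\lambda\mapsto\log\|h_n(\cdot+\lambda\nu)\|_{L^2(U)}
\]
is subharmonic. It is at most $K-bn$ on the real diameter and at most $K+(1-b)n$ on the disc. Apply the two-constants theorem \cite{Ran} in the upper half disc. It gives the bound $K-bn/2$ at $\lambda=is$ for $0\le s\le\delta'$, where $\delta'\in(0,\delta)$ depends only on $b$ and $\delta$.

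So $\sum h_n$ converges in $L^2(D)$, and hence locally uniformly, on $D=U+iB(0,\delta')$. This set does not depend on $\zeta$. By Lemma \ref{lemrecover}, $C_2$ extends to $D$.

\emph{Sufficiency.} Choose $r$ with $F_{2r}\subset\omega$, and $\theta$ with $A,C_1,C_2\in\cM_{r,\theta}$. Let $|\zeta|_2\le1$ and $f=\Phi\zeta$. By Lemmas \ref{lemranges}(b) and \ref{lemcontour}, $\|S_tf\|_{\cB_{r,\theta}}\le K$ for $t\le T$. By \eqref{cauchy},
\[
|\Lambda^nS_tf|\le(K_0n^2)^n\quad\text{on }\{\rho_F\ge2r\},\qquad n\ge1,
\]
with $K_0$ independent of $n$, $t$ and $\zeta$. Taylor's formula for $t\mapsto S_tf$ at the point $\tau$ reads
\[
f=f_n+\int_0^\tau\frac{t^{n-1}}{(n-1)!}\Lambda^nS_tf\,dt,\qquad f_n=\sum_{k<n}\frac{(\tau\Lambda)^k}{k!}S_\tau f.
\]
The integral converges in $L^2$ because $f\in\HH^1$. Take $\tau=\varepsilon/n$ with $\varepsilon=\min\{T,e^{-2}/K_0\}$. On $\{\rho_F\ge2r\}$ we then have
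\[
|f-f_n|\le(K_0\tau n^2)^n/n!\le e^{-n}.
\]
For $s\ge0$, the sum $\sum_{k<n}s^k/k!$ is at most $\min\{e^s,2^ne^{s/2}\}$. The spectral theorem therefore gives $\|f-f_n\|_{\HH^1}\le K$, and $f_n=S_{\tau/2}g_n$ with $\|g_n\|\le2^n\|f\|$. By \eqref{LR}, $\|f_n\|_{\cR_\omega}\le Ke^{qn}$ for some fixed $q>0$.

Take $\chi\in C_c^\infty(\omega;[0,1])$ equal to $1$ on $F_{2r}$. The function $f_n+\chi(f-f_n)$ is within $e^{-n}$ of $f$ in $L^2$. By \eqref{local}, its norm in $\cR_\omega$ is at most $Ke^{qn}$. Lemma \ref{lemcost}(b) gives $\gamma(\omega)\le q/(1+q)<1$.
\end{proof}

If $A$ or $C_1$ is rough, the states $\Psi_\omega v$ need not be analytic, and the preceding obstruction is unavailable. We replace it by a count of dimensions. Such counts are familiar from the instability theory of inverse problems \cite{Man}.

\begin{lemma}\label{lemrank}
Let $A1$ hold, let $U$ be a ball at positive distance from $\omega$, and let $m\ge1$ be an integer. For all small $\tau>0$ there is a subspace $E_\tau\subset L^2$ of codimension at most $\tau^{-d}$ such that
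\[
|\Psi_\omega^*g|_2+\|S_Tg\|\le K\tau^m\|g\|
\]
for all $g\in E_\tau$ that vanish outside $U$. The constant $K$ is independent of $\tau$.
\end{lemma}

\begin{proof}
Let $\widehat X$ solve \eqref{filter}, and put $\psi=\dist(\cdot,U)$ and $\delta=\dist(U,\omega)$. We use Davies' exponential weight. It\^o's formula shows that, for $\lambda>0$,
\[
\frac d{dt}\E\|e^{\lambda\psi}\widehat X_t\|^2\le\big(2\lambda^2+\|C_1\|_\infty^2\big)\E\|e^{\lambda\psi}\widehat X_t\|^2.
\]
Gronwall's inequality and the choice $\lambda=\delta/(2t)$ give $\E\|\one_\omega\widehat X_t\|^2\le Ke^{-\delta^2/(2t)}\|g\|^2$. Also, $|\widehat X_t|_2\le K|\widehat X_\tau|_2$ for $t\ge\tau$, and $S_Tg=\E\widehat X_T$. It therefore suffices to obtain $|\widehat X_\tau|_2\le K\tau^m\|g\|$ on $E_\tau$.

With $s_0,\dots,s_n$ the gaps between $0,t_1,\dots,t_n,\tau$, we have
\begin{equation}\label{chaosnorm}
|\widehat X_\tau|_2^2=\sum_{n\ge0}\int_{\Sigma_n(\tau)}\|S_{s_n}C_1\cdots C_1S_{s_0}g\|^2.
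\end{equation}
The terms with $n\ge2m$ contribute at most $K\tau^{2m}\|g\|^2$. So do the parts of the other integrals on which some gap is below $\tau^{2m}$. It remains to treat $n<2m$ with all gaps in $[\tau^{2m},\tau]$.

Since $\|(\sigma\Lambda)^kS_\sigma\|\le k!$, we have in operator norm
\[
\Big\|S_s-\sum_{k<q}\frac{(\sigma-s)^k}{k!}\Lambda^kS_\sigma\Big\|\le2^{1-q},\qquad\sigma\le s\le\tfrac32\sigma .
\]
Cover $[\tau^{2m},\tau]$ by $O(\log(1/\tau))$ such intervals, and take $q=O(\log(1/\tau))$. We obtain a linear space $\mathcal S$ of operators, of dimension at most $K\log^2(1/\tau)$, that approximates each of these $S_s$ within $\tau^m$.

Let $\Pi$ be the spectral projection of $\Lambda$ on $[0,\tau^{-3/2}]$. Its rank is at most $K\tau^{-3d/4}$, because $\Lambda\ge-\Delta$. Define $E_\tau$ as the common kernel of the operators
\[
\Pi B_kC_1B_{k-1}\cdots C_1B_0,\qquad 0\le k<2m,\quad B_0,\dots,B_k\in\mathcal S .
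\]
By multilinearity, its codimension is at most $K\tau^{-3d/4}\log^{4m}(1/\tau)$, which is below $\tau^{-d}$ for small $\tau$.

In each remaining product in \eqref{chaosnorm}, some gap $s_k$ is at least $\tau/(2m)$. Then $\|S_{s_k}-\Pi S_{s_k}\|\le\exp(-\tau^{-1/2}/(2m))\le K\tau^m$. Insert $\Pi$ at this place, and replace $S_{s_0},\dots,S_{s_k}$ by their approximations in $\mathcal S$. The product changes by at most $K\tau^m$ in norm, and the new product vanishes on $E_\tau$.
\end{proof}

\begin{theorem}\label{thmgeneric}
Fix any $A,C_1\in L^\infty(\T;\mathbb R)$ and any nonempty open set $\omega$ that is not dense, and let $A2$ hold. For all $C_2$ outside a meagre subset of $C^\infty(\T;\mathbb R)$, we have $\gamma(\omega)=1$. In particular, \eqref{state} is then not null controllable from $\omega$.
\end{theorem}

\begin{proof}
Let $\phi$ be the first eigenfunction of $\Lambda$, which is continuous and strictly positive. Put $\Theta c=\int_0^TS_t(c\phi)dt$. Suppose that $\gamma(\omega)<1$ for $C_2=c$. By \eqref{test} and Lemma \ref{lemcost}(c), there are $b>0$ and $K$ such that
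\[
|\langle\Theta c,g\rangle|\le K\big(e^{-bn}\|g\|+e^{n}|\Psi_\omega^*g|_2\big),\qquad g\in L^2,\quad n\ge1.
\]
Hence, for some integer $l\ge1$, the function $c$ lies in
\[
\mathcal C_l=\big\{c\in C^\infty:|\langle\Theta c,g\rangle|\le l\big(\varepsilon\|g\|+\varepsilon^{-l}|\Psi_\omega^*g|_2\big)\text{ for all }g\in L^2,\ 0<\varepsilon\le1\big\}.
\]
Since $\Psi_\omega$ does not depend on $c$, this set is closed, convex and symmetric. We show that its interior is empty. Otherwise it contains a neighborhood of zero, and for some $k$,
\begin{equation}\label{baire}
|\langle\Theta c,g\rangle|\le K\|c\|_{\HH^k}\big(\varepsilon\|g\|+\varepsilon^{-l}|\Psi_\omega^*g|_2\big)
\end{equation}
for all $c\in C^\infty$, $g\in L^2$ and $0<\varepsilon\le1$.

Take a ball $U$ at positive distance from $\omega$, and apply Lemma \ref{lemrank} with $m=(2k+5)(l+1)$. Rescale a fixed bump function to diameter $\tau^2$, and place at least $\tau^{-2d}/K$ disjoint translates of it in $U$. On their span, $\|c\|_{\HH^j}\le K_j\tau^{-2j}\|c\|$ for every $j$. For small $\tau$ the span has dimension greater than $2\tau^{-d}$. So it contains a function $c$ with $\|c\|=1$ such that both $c$ and $g=\Lambda c$ lie in $E_\tau$.

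Both functions vanish outside $U$, and $\|g\|\le K\tau^{-4}$. On the one hand,
\[
\langle\Theta c,g\rangle=\langle c\phi,c\rangle-\langle c\phi,S_Tc\rangle\ge\min\phi-K\tau^m.
\]
On the other hand, \eqref{baire} with $\varepsilon=\tau^{2k+5}$ bounds this quantity by $K\tau$. Letting $\tau\to0$ gives a contradiction. Thus $\bigcup_l\mathcal C_l$ is meagre.
\end{proof}

\section{One-dimensional case}

Throughout this section $d=1$. We first compute the growth exponent, and then examine two special cases.

\subsection{The exact exponent}

The set $\cE(F)$ is now a disjoint union of open squares whose diagonals are the components of $\T\setminus F$. Each diagonal cuts its square into two triangles. On each triangle, let $u_F$ be the bounded harmonic function with boundary values $0$ on the diagonal and $1$ on the other two sides. Setting $u_F=0$ on the diagonals, we obtain a continuous subharmonic function $u_F:\cE(F)\to[0,1)$.

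For $0<b\le1$ put $D_b(F)=\{u_F<b\}$. By the minimum principle, each component of $D_b(F)$ meets $\T$. By the maximum principle and scaling, $u_{F_r}$ decreases to $u_F$ as $r\downarrow0$. Hence $D_b(F_r)$ increases to $D_b(F)$. Define
\[
\beta(F)=\sup\{b\in(0,1]:C_2\text{ extends to }D_b(F)\},\qquad\sup\emptyset=0.
\]

\begin{theorem}\label{thmexact}
Let $d=1$ and let $A1$--$A3$ hold. Then
\[
\sup\{\gamma(\omega):\omega\supset F\text{ open}\}=1-\beta(F).
\]
\end{theorem}

\begin{proof}
Denote the left side by $\gamma^*$.

\emph{Step 1: $\gamma^*\ge1-\beta(F)$.} We may assume $\gamma^*<1$. Let $0<b<1-\gamma^*$ and $r>0$. Take $\omega=\{\rho_F<r\}$, and take $\theta$ so close to $1$ that $\cE(F_{2r})$ is relatively compact in $\cE_{r,\theta}$. We again have the decomposition \eqref{telescope}.

On a square of $\cE(F_{2r})$, let $\tilde h_n$ be the primitive of $h_n$ that vanishes at the center. Then $|\tilde h_n|\le Ke^{-bn}$ on the diagonal and $|\tilde h_n|\le Ke^{(1-b)n}$ on the square. The two-constants theorem gives
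\[
|\tilde h_n|\le K\exp\big(n(u_{F_{2r}}-b)\big).
\]
So $\sum\tilde h_n$, and with it $\sum h_n$, converges locally uniformly on $D_b(F_{2r})$. By Lemma \ref{lemrecover}, $C_2$ extends to this set. Letting $r\downarrow0$, we get $b\le\beta(F)$.

\emph{Step 2: decomposition of $C_2$.} For the opposite inequality we may assume $\beta(F)>0$. Fix an open $\omega\supset F$ and $0<b<\beta(F)$. Take $r$ and $\theta$ from Lemma \ref{lemwick}. We claim that $C_2=\sum_{n\ge0}c_n$ with
\begin{equation}\label{decomp}
\sum_{n\ge0}\big(e^{bn}\|c_n\|_{L^\infty(\T)}+e^{-(1-b)n}\|c_n\|_{\cM_{r,\theta}}\big)<\infty.
\end{equation}
This is an approximation statement of Bernstein--Walsh type, and we use the standard $\bar\partial$ argument.

Choose $\varepsilon>0$ with $b+4\varepsilon<\beta(F)$, and write $u=u_F$. Let $Q$ be one of the finitely many squares of $\cE(F_{r/2})$. Take $\chi\in C_c^\infty(D_{b+4\varepsilon}(F))$ equal to $1$ near the compact set $\overline Q\cap\{u\le b+3\varepsilon\}$. H\"ormander's theorem \cite[Theorem 4.4.2]{Hor} solves the $\bar\partial$ equation on a bounded plane domain in $L^2$ with any subharmonic weight, with a constant independent of the weight. It gives $q_n$ with $\bar\partial q_n=C_2\bar\partial\chi$ in $Q$ and
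\[
\int_Q|q_n|^2e^{-2nu}\le K\int_Q|C_2\bar\partial\chi|^2e^{-2nu}\le Ke^{-2n(b+3\varepsilon)}.
\]
The function $g_n=\chi C_2-q_n$ is holomorphic in $Q$, and $\|g_n\|_{L^2(Q)}\le Ke^{(1-b-3\varepsilon)n}$. On $Q\cap\{u<\varepsilon\}$, the difference $C_2-g_n=q_n$ is holomorphic, with $L^2$ norm at most $Ke^{-(b+2\varepsilon)n}$. The mean value inequality gives
\[
|g_n|\le Ke^{(1-b-3\varepsilon)n}\ \text{ on }\cE(F_r),\qquad|C_2-g_n|\le Ke^{-(b+2\varepsilon)n}\ \text{ on }\T\setminus F_r.
\]
Keep $g_n$ on $\cE(F_r)$ and set it equal to $C_2$ on $F_r$. Then $c_0=g_0$ and $c_n=g_n-g_{n-1}$ satisfy \eqref{decomp}.

\emph{Step 3: $\gamma^*\le1-\beta(F)$.} Put $c(\lambda)=\sum_nc_n\lambda^n$. By \eqref{decomp}, this function is holomorphic and bounded in $L^\infty(\T)$ for $|\lambda|<e^b$. It is bounded in $\cM_{r,\theta}$ for $|\lambda|\le e^{b-1}$.

Let $|\zeta|_2\le1$, and let $f(\lambda)$ be the series $\Phi_T\zeta$ of \eqref{series} with $c(\lambda)$ in place of $C_2$. Then $f(1)=\Phi\zeta$. The series converges uniformly, so $f$ is holomorphic on $|\lambda|<e^b$ with values in $L^2$. It is bounded in $\HH^1$ there by Lemma \ref{lemchaos}(b), and bounded in $\cB_{r,\theta}$ on $|\lambda|\le e^{b-1}$ by Lemma \ref{lemranges}(b). By Cauchy's formula, its Taylor coefficients satisfy
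\[
\|f_n\|_{\HH^1}\le Ke^{-bn},\qquad\|f_n\|_{\cB_{r,\theta}}\le Ke^{(1-b)n}.
\]
So $f_0+\dots+f_n$ is within $Ke^{-bn}$ of $\Phi\zeta$. By Lemma \ref{lemwick}, its norm in $\cR_\omega$ is at most $Ke^{(1-b)n}$. Lemma \ref{lemcost}(b) gives $\gamma(\omega)\le1-b$. Now let $b\uparrow\beta(F)$.
\end{proof}

\subsection{Special case: a pair of poles}

Let $A$ and $C_1$ be trigonometric polynomials. For $h>0$ and $0<\ell<1/2$, take
\[
C_2(x)=\frac1{\cosh2\pi h-\cos2\pi x},\qquad\omega_\ell=\T\setminus[-\ell,\ell].
\]
The coefficient $C_2$ is real analytic on $\T$, and its only singularities are the poles $\pm ih$. Also $\cE(\overline{\omega_\ell})=\{|x|+|y|<\ell\}$, and $\overline{\omega_{\ell'}}\subset\omega_\ell$ for $\ell'>\ell$. By Theorem \ref{thmnull}, equation \eqref{state} is null controllable from $\omega_\ell$ for every $T$ if $\ell<h$, and for no $T$ if $\ell>h$.

Let $\ell>h$, and let $u_*$ be the function $u_F$ rescaled to the square $\{|x|+|y|<1\}$. Theorem \ref{thmexact} and the monotonicity of $\gamma$ give
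\[
1-u_*(ih/\ell)\le\gamma(\omega_\ell)\le1-u_*(ih/\ell'),\qquad \ell<\ell'<1/2.
\]
By continuity, $\gamma(\omega_\ell)=1-u_*(ih/\ell)$. This is the harmonic measure of the uncontrolled interval, seen from the pole, in the triangle with vertices $\pm\ell$ and $i\ell$.

The Schwarz--Christoffel map $w\mapsto\int_0^w(1+s^4)^{-1/2}ds$ sends the sector $\{|w|<1,\ |\arg w|<\pi/4\}$ onto a right isosceles triangle. It sends the arc to the hypotenuse and $(0,1)$ to the altitude. The harmonic measure of the arc at $w\in(0,1)$ is $\frac4\pi\arctan w^2$. Substituting $s^2=\tan(\pi t/4)$, we find that $\gamma=\gamma(\omega_\ell)$ is determined by
\[
\int_0^\gamma\frac{dt}{\sqrt{\sin(\pi t/2)}}=\Big(1-\frac h\ell\Big)\int_0^1\frac{dt}{\sqrt{\sin(\pi t/2)}}.
\]
Thus every exponent in $(0,1)$ occurs. In finite dimension, \eqref{source} allows only the exponents $0$ and $1$.

\subsection{Special case: $A=C_1=0$ and $\zeta=W_{2T}$}

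This terminal state is $\zeta_\phi$ with $\phi=1$. Suppose that some $v\in\mathcal V_{ad}$ steers it to zero. Then $\Phi\zeta$ extends to $\cE(\overline\omega)$ by Lemma \ref{lemranges}(a), and so does $C_2$ by \eqref{test}. The obstruction is therefore already present for one Gaussian terminal state that is constant in space.

A controller who observes $W_2$ can steer the same state to zero for every bounded $C_2$ and every $\omega$. Indeed, take $v=v^1W_2+v^0$ with $v^0,v^1$ deterministic. Then $Y=pW_2+q$, $Z_1=0$ and $Z_2=p$, where
\[
\left\{\begin{aligned}
\partial_tp&=-\Delta p+\one_\omega v^1,&p_T&=1,\\
\partial_tq&=-\Delta q+C_2p+\one_\omega v^0,&q_T&=0.
\end{aligned}\right.
\]
By \eqref{LR}, choose $v^1$ supported in $[T/2,T]$ so that $p=0$ on $[0,T/2]$. Then choose $v^0$ supported in $[0,T/2]$ so that $q_0=0$. This gives $Y_0=0$. Hence the obstruction is caused by the missing information.

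\section{Conclusion}

For the backward stochastic heat equation on the torus, an unobserved noise can destroy null controllability, and for a non-dense control set it does so for generic smooth $C_2$. In one dimension and under $A3$, the complex singularities of $C_2$ decide null controllability from the neighborhoods of a closed set and determine the worst growth exponent of the LQ cost. In all dimensions, when $A$ and $C_1$ are real analytic outside that set, real analyticity of $C_2$ there is the exact condition for saving a power of $\kappa$ from every neighborhood.

Three questions are not settled here. When $d\ge2$ and $A4$ fails, there is a gap between parts (a) and (c) of Theorem \ref{thmnull}. Null controllability at the threshold, such as $\ell=h$ in Section 5.2, is not decided. For rough $A$ and $C_1$ we prove generic failure, but give no criterion for an individual $C_2$.

\begin{thebibliography}{00}

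\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, Syst. Control Lett. 14 (1990) 55-61.

\bibitem{Peng} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, Prog. Nat. Sci. 4 (1994) 274-284.

\bibitem{LZ} A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, SIAM J. Control Optim. 40 (2001) 450-474.

\bibitem{HWX} J. Huang, G. Wang, J. Xiong, A maximum principle for partial information backward stochastic control problems with applications, SIAM J. Control Optim. 48 (2009) 2106-2117.

\bibitem{WWY} G. Wang, W. Wang, Z. Yan, Linear quadratic control of backward stochastic differential equation with partial information, arXiv:2012.08032 (2020).

\bibitem{LYY} J. Li, Z. Yu, W. Yue, Indefinite linear-quadratic optimal control problems of backward stochastic differential equations with partial information, arXiv:2507.14992 (2025).

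\bibitem{BRT} V. Barbu, A. R\u a\c scanu, G. Tessitore, Carleman estimates and controllability of linear stochastic heat equations, Appl. Math. Optim. 47 (2003) 97-120.

\bibitem{TZ} S. Tang, X. Zhang, Null controllability for forward and backward stochastic parabolic equations, SIAM J. Control Optim. 48 (2009) 2191-2216.

\bibitem{Liu} X. Liu, Global Carleman estimate for stochastic parabolic equations, and its application, ESAIM Control Optim. Calc. Var. 20 (2014) 823-839.

\bibitem{Fad} M. Fadili, A noncommutative Kalman condition for null controllability of backward stochastic parabolic systems, arXiv:2608.01836 (2026).

\bibitem{LW} Q. L\"u, Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937 (2026).

\bibitem{LuZu} Q. L\"u, E. Zuazua, Averaged controllability for random evolution partial differential equations, J. Math. Pures Appl. 105 (2016) 367-414.

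\bibitem{MRR} P. Martin, L. Rosier, P. Rouchon, On the reachable states for the boundary control of the heat equation, Appl. Math. Res. Express (2016) 181-216.

\bibitem{DE} J. Dard\'e, S. Ervedoza, On the reachable set for the one-dimensional heat equation, SIAM J. Control Optim. 56 (2018) 1692-1715.

\bibitem{HO} A. Hartmann, M.-A. Orsoni, Separation of singularities for the Bergman space and application to control theory, J. Math. Pures Appl. 150 (2021) 181-201.

\bibitem{SW} A. Strohmaier, A. Waters, Analytic properties of heat equation solutions and reachable sets, Math. Z. 302 (2022) 259-274.

\bibitem{ET} S. Ervedoza, A. Tendani-Soler, On the reachable space for parabolic equations, arXiv:2507.15407 (2025).

\bibitem{HP} Y. Hu, S. Peng, Adapted solution of a backward semilinear stochastic evolution equation, Stoch. Anal. Appl. 9 (1991) 445-459.

\bibitem{NTTV} I. Naki\'c, M. T\"aufer, M. Tautenhahn, I. Veseli\'c, Scale-free unique continuation principle for spectral projectors, eigenvalue-lifting and Wegner estimates for random Schr\"odinger operators, Anal. PDE 11 (2018) 1049-1081.

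\bibitem{Mil} L. Miller, A direct Lebeau-Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010) 1465-1485.

\bibitem{Ran} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

\bibitem{Man} N. Mandache, Exponential instability in an inverse problem for the Schr\"odinger equation, Inverse Problems 17 (2001) 1435-1444.

\bibitem{Hor} L. H\"ormander, An Introduction to Complex Analysis in Several Variables, third ed., North-Holland, Amsterdam, 1990.

\end{thebibliography}
\end{document}
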